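# The Randomness Cost of Sparsity in Reweighted NPMLEs for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2026) showed that independent Gamma weights make the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture polylogarithmically sparse, with high probability, on every bounded dataset of size $n$. We ask how much of this randomness can be removed. Let the parameter set be a centered ball in dimension $d\ge2$. For any $M$ weight vectors in $[1/2,2]^n$, a Borsuk–Ulam argument gives an open set of bounded datasets on which every maximizer of each of the $M$ weighted likelihoods has at least $n/(2M+6)$ atoms. With such weights, polylogarithmic sparsity therefore requires $\log_2n-O(\log\log n)$ random bits. For the unconstrained planar problem, on bounded datasets that satisfy a general-position condition, the order $n/M$ is sharp up to logarithmic factors. For a ball in any fixed dimension, $(4+o(1))\log_2n$ bits yield a sparse maximizer with high probability on every bounded dataset. For general parameter sets no finite precision suffices: over a suitable compact planar set, every maximizer has at least $n$ atoms whenever the observations are distinct and rational and the weights are positive and rational.

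## 1 Introduction

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and put $f_G=\phi*G$ for a probability measure $G$. Given observations $x=(x_1,\dots,x_n)$, positive weights $w=(w_1,\dots,w_n)$ and a compact set $K\subset\mathbb R^d$, a weighted NPMLE is a solution of
$$
\max_{G\in\mathcal P(K)}\ \sum_{i=1}^nw_i\log f_G(x_i).\tag{1}
$$
Equal weights give the ordinary NPMLE of Kiefer and Wolfowitz (1956). Some solution always has at most $n$ atoms (Lindsay, 1983).

Much smaller bounds hold in several settings. On the line, the number of atoms of the ordinary NPMLE is controlled by the range of the data (Polyanskiy and Wu, 2020). For $d\ge2$, the unconstrained NPMLE is finitely supported and almost surely unique (Wang, 2026a,b), but its support size can diverge along bounded datasets (Polyanskiy and Sellke, 2025). The known polylogarithmic bounds in several dimensions use randomness. Put $r_n=(\log n/\log\log n)^d$. Han, Shen and Wu (2026) obtain $O_{\mathbb P}(r_n)$ atoms for the ordinary NPMLE over a cube when the data are sampled from the model. Jiang (2026, Corollary 3) obtains $O(r_n)$ atoms with high probability for *every* dataset of radius $O(\sqrt{\log n})$ and *every* compact $K$, by drawing the weights from a concentrated Gamma law.

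This worst-case guarantee is what reweighting adds, and it uses $n$ continuous random variables. One might expect far less to suffice. If the weights serve only to break coincidences in the data, a single generic weight vector should do. Failing that, one could try a few fixed vectors and keep the sparsest fit.

Our main result, Theorem 1, rules this out. Let $K$ be a centered ball and $d\ge2$. For any $M$ weight vectors in $[1/2,2]^n$, one dataset of radius $4$ forces at least
$$
\frac{n}{2M+6}
$$
atoms in every solution of all $M$ problems. This remains true if the weights depend on the data in a continuous, rotation-invariant way. Hence a polylogarithmic guarantee needs almost $n$ different weight vectors, that is, about $\log_2n$ random bits.

Two upper bounds show that this is the right scale. For the unconstrained planar problem on bounded datasets in quantitative general position, a dataset chosen after seeing a list of Gamma weight vectors can force more than $k$ atoms for only $O(n(\log k)^2/k)$ of them, over nearly the whole range of $k$ (Theorem 2). On that class, the order $n/M$ is sharp up to logarithmic factors. For a ball in any fixed dimension, without general position, a list of $n^{4+o(1)}$ vectors suffices (Theorem 3).

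These upper bounds need an assumption on $K$, although Jiang's theorem does not. For a generic compact planar set, the number of atoms returns to $n$ once the data and weights are rounded to rational numbers, provided that the observations stay distinct and the weights positive (Theorem 4).

The lower bound is topological. We build a high-dimensional sphere of planar datasets on which rotations act. If every dataset on it had a sparse fit for one of the weight vectors, the complex moments of these fits would define an equivariant map forbidden by the Borsuk–Ulam theorem. Related obstructions have been used for continuous equivariant frames (Dym, Lawrence and Siegel, 2024), and moment curves have been combined with Borsuk–Ulam theorems by Adams, Bush and Frick (2020). We know of no earlier use for likelihood maximizers. The upper bounds follow the idea of Newman (1991) of sampling a short list of random seeds once. The difficulty is that there are uncountably many datasets and the number of atoms is discontinuous in them.

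Section 2 states the results. Section 3 describes the obstruction, and Section 4 gives the ingredients of the upper bounds. Section 5 lists what remains open. Proofs are in the appendices.

**Notation.** The closed Euclidean ball of radius $R$ is $B(0,R)$. We put $\mathcal X_n=B(0,4)^n$ and $\mathcal W=[1/2,2]^n$. The unit sphere of $\mathbb C^m$ is $\mathbb S^{2m-1}$, and $z^\top z'$ is the bilinear product, without conjugation. Positive constants $c,C$ may change from line to line. They depend at most on $d$ and on the fixed radius parameters $S$ and $C_0$ below.

## 2 Model, weight lists, and main results

### 2.1 Weighted NPMLEs

Write $A(\theta)=(\phi(x_i-\theta))_{i\le n}$ for the evaluation vector, put $\pi_i=w_i/\sum_lw_l$, and define the gradient function
$$
D_G(\theta)=\sum_{i=1}^n\pi_i\,\frac{\phi(x_i-\theta)}{f_G(x_i)}.
$$
We use the following standard facts (Lindsay, 1983; Soloff, Guntuboyina and Sen, 2025; Jiang, 2026, Section 2.1 and Appendix B).

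- All maximizers of (1) share one fitted vector $v(x,w)=(f_G(x_i))_{i\le n}$, and hence one gradient function $D_{x,w}$.
- A measure $G\in\mathcal P(K)$ is a maximizer if and only if $D_G\le1$ on $K$. In that case $D_G=1$ on its support.
- If $K$ contains the convex hull of the data, the maximizers are those of the unconstrained problem, and they are supported in that hull.

Let $N(x,w)=N_K(x,w)\le n$ be the *smallest* support size of a maximizer. A lower bound on $N$ thus applies to every maximizer.

**Lemma 1 (Continuity).** *If $(K_t,x_t,w_t)\to(K,x,w)$, with Hausdorff convergence of the parameter sets, then every weak limit of maximizers is a maximizer. Consequently the fitted vector is continuous in $(K,x,w)$, and each set $\{N\le k\}$ is closed.*

Except in Section 2.4, we work under the following assumption.

**Assumption 1.** The dimension $d\ge2$ is fixed, and $K=B(0,S)$ for a fixed $S>0$.

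For $S\ge4$ and $x\in\mathcal X_n$, problem (1) is the unconstrained problem.

### 2.2 The lower bound

**Definition 1 (Admissible weights).** A positive weight vector is *admissible* if every set of at least $n/2$ observations carries more than one eighth of the total weight.

Every vector in $\mathcal W$ is admissible, since this share is then at least $1/5$. In particular, Jiang's concentrated Gamma weights are admissible with high probability.

**Theorem 1 (No short list of weights gives sparsity).** *Suppose that Assumption 1 holds, and let $w^1,\dots,w^M$ be admissible. There is a nonempty open set of datasets $x\in\mathcal X_n$ on which*
$$
\min_{j\le M}N(x,w^j)\ge\frac n{2M+6}.
$$
*The same holds if each $w^j$ is a continuous function $\mathcal X_n\to\mathcal W$ that is invariant under simultaneous rotations of the observations.*

Because the set is open, the conclusion cannot be avoided by discarding a null set of tied or symmetric datasets. A weight vector generated from $\beta$ random bits takes at most $2^\beta$ values, which gives the following corollary.

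**Corollary 1 (Random bits).** *Under Assumption 1, let admissible weights $W$ be generated from $\beta$ random bits, independently of the data. If $\mathbb P\{N(x,W)\le k\}>0$ for almost every $x\in\mathcal X_n$, then $2^\beta\ge n/(2k)-3$. For polylogarithmic $k$, this gives $\beta\ge\log_2n-O(\log\log n)$.*

### 2.3 Upper bounds

The first upper bound uses a quantitative analogue of the generic independence of evaluation vectors in Jiang (2026, Proposition 3). The absolute constant $C_*$ is fixed in Proposition 3 below.

**Definition 2 (Regular datasets).** Let $d=2$. A dataset $x\in\mathcal X_n$ is *regular* if
$$
\max_{i\le n}\Big|\sum_{l=1}^Lb_l^\top(x_i-z_l)\,e^{x_i^\top z_l}\Big|\ge L^{-C_*L}\max_l\|b_l\|\tag{2}
$$
whenever $2\le L\le n/(\log n)^2$, $b_1,\dots,b_L\in\mathbb C^2$, and $z_1,\dots,z_L\in\mathbb C^2$ have norm at most $6$ and mutual distances at least $L^{-2}$.

A sample from any fixed density on $B(0,4)$ that is bounded below on the unit disc is regular with probability tending to one (Proposition 3).

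**Theorem 2 (Sharpness in the plane).** *Suppose that Assumption 1 holds with $d=2$ and $S\ge4$. There are constants $c,C$ such that the following hold for all large $n$.*

*(i) If $k\ge1$ and $M\le cn/(k\log n)$, then for any $w^1,\dots,w^M\in\mathcal W$ some regular dataset has $N(x,w^j)>k$ for all $j$.*

*(ii) Let $C\log n\log\log n\le k\le n/(\log n)^2$, $M\le n^2$ and $(\log n)^2\le\alpha\le n$. Let $W^1,\dots,W^M$ have independent $\mathrm{Gamma}(\alpha,\alpha)$ entries. With probability at least $1-1/n$, simultaneously for all regular datasets, the number of indices $j$ for which some maximizer with weights $W^j$ has more than $k$ support points is at most*
$$
C\,\frac{n(\log k)^2}{k}.
$$

On regular datasets, the best possible guarantee for the sparsest of $M\le n$ fits with fixed weights in $\mathcal W$ is therefore $n/M$, up to powers of $\log n$. Taking $k=\lceil r_n\rceil$ shows that $(1+o(1))\log_2n$ bits are necessary and sufficient for Jiang's support bound on this class.

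Without regularity we obtain the order of the number of bits, but not its constant.

**Theorem 3 (One list for all datasets).** *Suppose that Assumption 1 holds, and fix $C_0>0$. For all large $n$ there are $M\le Cn^4r_n^2(\log n)^2$ weight vectors, each with $\max_i|w_i^j-1|\le Cr_n^{-1/2}$, such that every dataset with $\max_i\|x_i\|\le C_0\sqrt{\log n}$ satisfies*
$$
\#\{j:N(x,w^j)>Cr_n\}\le M/\log n.
$$

### 2.4 General parameter sets

Let $\mathcal K$ be the complete metric space of nonempty compact subsets of the closed unit disc, with the Hausdorff distance.

**Theorem 4 (No finite precision suffices).** *Let $d=2$. For distinct $x_1,\dots,x_n$ and positive $w$, the set $\{K\in\mathcal K:N_K(x,w)=n\}$ is open and dense. Hence there is a compact set $K$, and indeed a residual family of them, such that $N_K(x,w)=n$ for every $n$, all distinct $x_1,\dots,x_n\in\mathbb Q^2$ and all positive rational weights.*

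Fix such a $K$ and a rational dataset in $\mathcal X_n$ with distinct points. Gamma weights give $N=O(r_n)$ with high probability, by Jiang's theorem. The same weights rounded up to any number of digits give $N=n$. Likewise, every bootstrap resample needs as many atoms as it has distinct observations. Jiang suggests that other weight laws with smooth densities should also work. Theorem 4 shows that, for general $K$, this extension cannot include laws on the rationals.

## 3 A topological obstruction to sparsity

Identify the first coordinate plane of $\mathbb R^d$ with $\mathbb C$. Let the weights be as in Theorem 1. Choose $\lambda>1/8$ such that, under each of them, any set of at least $n/2$ observations carries a share at least $\lambda$. For weights in $\mathcal W$ we take $\lambda=1/5$.

**Proposition 1 (Equivariant obstruction).** *Let $m>Mk$, and let $y\mapsto x(y)\in\mathcal X_n\cap\mathbb C^n$ be continuous on $\mathbb S^{2m-1}$, with $x(\omega y)=\omega x(y)$ whenever $|\omega|=1$. Suppose that for every $y$:*

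*(a) the evaluation vectors of any $2k$ distinct points of $\mathbb C$ are linearly independent;*

*(b) at least $n/2$ observations satisfy $|x_i(y)|^2>2/\lambda$.*

*Then some $y$ has $N(x(y),w^j)>k$ for all $j\le M$.*

Condition (a) makes a maximizer with at most $k$ atoms unique when one exists, so that its moments are continuous in $y$. The Borsuk–Ulam theorem then lets us make the first $k$ complex moments vanish for all $M$ weight vectors at once. The only probability measure with at most $k$ atoms and these moments is $\delta_0$, which (b) excludes. Each weight vector costs $k$ equations and the data supply about $n$ unknowns. This is the source of the order $n/M$.

For $a_1,\dots,a_n\in\mathbb C^m$, we use the family
$$
x_i(y)=\sigma(a_i^\top y),\qquad\sigma(u)=\frac{4u}{\sqrt{1+|u|^2}}.\tag{3}
$$

**Proposition 2 (A sphere of datasets).** *Let $m=Mk+1$ and $(2M+6)k<n$. The family (3) satisfies (a) for almost every $(a_1,\dots,a_n)$, and it satisfies (b) for a nonempty open set of $(a_1,\dots,a_n)$.*

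## 4 Sparsity for datasets chosen after the weights

### 4.1 The planar problem

In this subsection $d=2$ and $S\ge4$. We first show that both random samples and the family (3) are regular.

**Proposition 3 (Regularity).** *There are absolute constants $C_*,c$ for which the following hold with probability tending to one.*

*(i) An independent sample from a fixed density on $B(0,4)$ that is bounded below on the unit disc is regular.*

*(ii) Let $m\le cn/\log n$, and let the entries of $a_1,\dots,a_n$ be independent circular complex Gaussians with second absolute moment $10$. Then every dataset (3) is regular and satisfies (b) with $\lambda=1/5$.*

Every support point of a maximizer lies on the analytic curve $\partial_1D_{x,w}=0$. This limits the entropy of the fitted vectors. It also shows that many atoms force $\partial_2D_{x,w}$ to be very small at complex points of that curve.

**Lemma 2 (The critical curve).** *Let $x\in\mathcal X_n$.*

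*(i) For $0<\varepsilon\le1/2$, the set $\{\log v(x,w):w>0\}$ is covered by $\exp\{C\log^2(1/\varepsilon)\}$ sup-norm balls of radius $\varepsilon$.*

*(ii) There is a constant $c_1>0$ and, for each $L\ge C$, a set $\mathcal T_L\subset\mathbb C^L$ of at most $C$ elements, independent of $x$ and $w$, with the following properties. For $\zeta\in\mathcal T_L$, the $2L$ numbers $\zeta_l,\bar\zeta_l$ have mutual distances at least $(2L)^{-2}$. If $k\ge C$ and some maximizer has more than $k$ support points, then there are $z_1,\dots,z_L\in\mathbb C^2$ of norm at most $5.5$, whose second coordinates form an element of $\mathcal T_L$, such that*
$$
\|\nabla D_{x,w}(z_l)\|\le e^{-c_1k}\qquad(l\le L).
$$

Now let $W$ have independent $\mathrm{Gamma}(\alpha,\alpha)$ entries, with $1\le\alpha\le n$. Part (i), together with Jiang's support–sensitivity inequality and a variant of the change of variables in that paper, gives a tail bound at a fixed dataset.

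**Lemma 3 (Tail bound).** *For $x\in\mathcal X_n$ and integers $q\ge C\log n$,*
$$
\mathbb P\{W\in\mathcal W,\ N(x,W)>q\}\le e^{-cq^2}.
$$

Part (ii) extends this bound to a neighborhood of the dataset. Counting atoms through complex zeros goes back to Polyanskiy and Wu (2020). Small-ball estimates for the gradient at complex points are used by Han, Shen and Wu (2026), with random data in place of random weights.

**Proposition 4 (Sparsity on a neighborhood).** *Let $n$ be large, let $k$ be as in Theorem 2(ii), and put $\eta=e^{-c_1k}$. For every regular $x$ there is a Borel set $\mathcal B_x\subset\mathcal W$ with*
$$
\mathbb P\{W\in\mathcal B_x\}\le\exp\{-c(k/\log k)^2\}
$$
*and the following property. If $w\in\mathcal W\setminus\mathcal B_x$, $x'\in\mathcal X_n$ and $\max_i\|x_i'-x_i\|\le\eta^2$, then every maximizer for $(x',w)$ has at most $k$ support points.*

### 4.2 Arbitrary datasets

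For irregular datasets we have no such stability. Instead we count the subsets of a list on which a dataset can force many atoms. The count rests on Khovanskii's theory, as do the VC bounds of Karpinski and Macintyre (1997).

**Proposition 5 (Pattern count).** *Under Assumption 1, let $1\le k\le n$ and let $w^1,\dots,w^M$ be positive. As $x$ ranges over $(\mathbb R^d)^n$, the set $\{j:N(x,w^j)>k\}$ takes at most $(M+1)^{nd}\exp(Cn^4k^2)$ values.*

## 5 Discussion

Randomness is thus necessary for worst-case sparsity by admissible, data-independent reweighting. Over a ball, the number of bits needed for $O(r_n)$ atoms lies between $(1-o(1))\log_2n$ and $(4+o(1))\log_2n$. The lower value is correct for the unconstrained problem on regular planar datasets.

We have not proved that $n/M$ is sharp for irregular datasets or for $d\ge3$. The lists in Theorems 2 and 3 are obtained by sampling and are not explicit. We also do not know whether bootstrap weights give sparsity on every dataset when $K$ is a ball, since Theorem 4 concerns Baire-generic sets.

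Finally, our lower bounds concern exact maximizers, as does the theorem they complement. On the same datasets, moment matching still produces sparse measures of nearly maximal likelihood.

## References

- Adams, H., Bush, J. and Frick, F. (2020). Metric thickenings, Borsuk–Ulam theorems, and orbitopes. *Mathematika* 66.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7.
- Dold, A. (1983). Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19.
- Dym, N., Lawrence, H. and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077.
- Gabrielov, A. and Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer.
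- Gabrielov, A., Vorobjov, N. and Zell, T. (2004). Betti numbers of semialgebraic and sub-Pfaffian sets. *J. London Math. Soc.* 69.
- Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
- Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.
- Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54.
- Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
- Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
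- Newman, I. (1991). Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39.
- Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.
- Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. B* 87.
- Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Wang, H. (2026a). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.
- Wang, H. (2026b). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.
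- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

## Appendix A. Proofs of the main results

We use the inequality of Vapnik and Chervonenkis (1971) in the following form. Suppose that a class of sets cuts out at most $\Pi(s)$ subsets of any $s$ points. Let $\nu_s$ be the empirical law of $s\ge2/\varepsilon^2$ independent draws from $\nu$. Then
$$
\mathbb P\Big\{\sup_E|\nu_s(E)-\nu(E)|>\varepsilon\Big\}\le4\,\Pi(2s)\,e^{-s\varepsilon^2/8}.\tag{4}
$$

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* A weak limit of measures on $K_t$ is supported in $K$. Conversely, every finitely supported measure on $K$ is a weak limit of measures on $K_t$. The objective is jointly continuous and has a finitely supported maximizer, so limits of maximizers are maximizers. The consequences follow from weak compactness, because a weak limit of measures with at most $k$ atoms has at most $k$ atoms. ∎

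*Proof of Theorem 1.* The claim is trivial if $n\le2M+6$. Otherwise let $k\ge1$ be the largest integer with $(2M+6)k<n$. By Proposition 2, some family (3) satisfies both (a) and (b). Proposition 1 gives a dataset in the interior of $\mathcal X_n$ with $N(x,w^j)\ge k+1\ge n/(2M+6)$ for all $j$. By Lemma 1, these inequalities persist on a neighborhood in $(\mathbb R^d)^n$. ∎

### A.2 Proof of Theorem 2

*Part (i).* Put $m=Mk+1$ and draw $a_1,\dots,a_n$ as in Proposition 3(ii), which applies if $c$ is small. Since $(2M+6)k\le8Mk<n$, condition (a) holds almost surely. With positive probability, every dataset in the family is also regular and satisfies (b). Apply Proposition 1.

*Part (ii).* Take a maximal $\eta^2$-separated set of regular datasets for the distance $\max_i\|x_i-x_i'\|$. It has at most $(C/\eta^2)^{2n}\le e^{Cnk}$ elements, and every regular dataset lies within $\eta^2$ of one of them.

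Fix an element $x$. By Proposition 4 and independence, the probability that at least $t$ of the $W^j$ lie in $\mathcal B_x$ is at most
$$
\big(Me^{-c(k/\log k)^2}\big)^t\le e^{-ct(k/\log k)^2/2},
$$
because $M\le n^2$ and $k/\log k\ge\log n$. Take $t=\lceil C'n(\log k)^2/k\rceil$ with $C'$ large. The union bound over the separated set is then at most $e^{-n}$.

The Gamma Chernoff bound (Jiang, 2026, Lemma 2) shows that all $W^j$ lie in $\mathcal W$ outside an event of probability $2nMe^{-\alpha/16}=o(1/n)$. Proposition 4 now gives the claim. ∎

### A.3 Proof of Theorem 3

Corollary 3 of Jiang (2026) provides a Gamma law with the following property, with constants uniform over datasets of radius at most $C_0\sqrt{\log n}$. With probability at least $1-C/n$, we have $\max_i|W_i-1|\le Cr_n^{-1/2}$, and every extreme maximizer has at most $k=\lfloor Cr_n\rfloor$ atoms.

Let $\nu$ be this law conditioned on the first of these two events. The sets $E_x=\{w:N(x,w)>k\}$ satisfy $\nu(E_x)\le C/n$. Apply (4) and Proposition 5 to $M$ draws from $\nu$, with $\varepsilon=1/(2\log n)$. The failure probability is at most
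$$
4(2M+1)^{nd}\exp\Big\{Cn^4k^2-\frac M{32(\log n)^2}\Big\}.
$$
This is less than one when $M$ is a large constant multiple of $n^4k^2(\log n)^2$. Some list therefore has $\nu_M(E_x)\le C/n+\varepsilon\le1/\log n$ for all these datasets. ∎

### A.4 Proof of Theorem 4

The next lemma combines curve selection with Ax's theorem, as Wang (2026a) did for critical points of Gaussian mixtures.

**Lemma 4.** *Let $x_1,\dots,x_n\in\mathbb R^2$ be distinct, and let $D=\sum_ic_i\phi(x_i-\cdot)$ with $c_i>0$. For every proper subspace $V\subset\mathbb R^n$, only finitely many $\theta$ satisfy both $D(\theta)=1$ and $A(\theta)\in V$.*

*Proof.* These points satisfy $D=1$ and $\sum_ib_ie^{x_i^\top\theta}=0$ for some fixed $b\ne0$. The two equations define a compact real-analytic set. If it is infinite, the curve selection lemma gives a nonconstant analytic arc $\gamma$ in it.

Let $e_1,\dots,e_s$ be a $\mathbb Z$-basis of the group generated by the $x_i$. Put $u_0=\|\gamma\|^2/2$ and $u_a=e_a^\top\gamma$. The second equation is a nontrivial algebraic relation among $e^{u_1},\dots,e^{u_s}$. The first expresses $e^{u_0}$ rationally in terms of them. Every $u_a$ is a polynomial in the two coordinates of $\gamma$. Hence the field generated over $\mathbb C$ by all the $u_a$ and $e^{u_a}$ has transcendence degree at most $2+(s-1)$.

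By Ax (1971), this degree is at least $s+2$ if $u_0,\dots,u_s$ are linearly independent over $\mathbb Q$ modulo constants. So they are dependent, and $\gamma$ lies in a line or a circle.

On a line, analyticity gives $D\equiv1$, although $D$ vanishes at infinity. On a circle of radius $\rho$, regard the $x_i$ as complex numbers. We obtain
$$
\sum_ib_i'\exp\{\rho(\bar x_i\omega+x_i/\omega)/2\}=0
$$
with $b'\ne0$, first on an arc of $|\omega|=1$ and hence for all $\omega\ne0$. Let $\omega\to\infty$ along a ray on which the numbers $\operatorname{Re}(\bar x_i\omega)$ are distinct. One term dominates, which is a contradiction. ∎

*Proof of Theorem 4.* Openness follows from Lemma 1 and $N\le n$. Suppose that $N<n$ on a nonempty open set $\mathcal O\subset\mathcal K$. Let $k$ be the largest value of $N$ there. Since $\{N\ge k\}$ is open, we may assume that $N=k$ throughout $\mathcal O$. Choose finitely many disjoint open discs in the unit disc, with union $U$, such that every compact subset of $U$ meeting all of them belongs to $\mathcal O$.

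*Step 1: a parameter set that can be improved.* Let $D_*$ be the gradient function for the parameter set $\overline U$. The set $\{D_*=1\}$ is closed and nowhere dense. Let $K_1$ consist of one small closed disc in each component of $U$, chosen to avoid this set.

A maximizer over $K_1$ is then not a maximizer over $\overline U$. Its gradient function therefore exceeds $1$ somewhere in a component $U_1$ of $U$. That function is nonconstant and at most $1$ on the disc $K_1\cap U_1$, so it is also below $1$ somewhere in $U_1$. By Lemma 1, both properties hold for a sufficiently dense finite subset $K_0\subset K_1$, and $K_0\in\mathcal O$. Let $D$ and $v$ be its gradient function and fitted vector.

*Step 2: a new contact point.* The boundary of $\{D>1\}$ separates the disc $U_1$, so its intersection with $U_1$ is uncountable. For $I\subset K_0$ with $|I|=k-1$, the span $V_I$ of $v$ and $A(I)$ has dimension at most $k<n$. By Lemma 4, some boundary point $\theta'\in U_1$ has $A(\theta')\notin V_I$ for every such $I$. Choose $\theta_t\to\theta'$ in $U_1$ with $D(\theta_t)>1$.

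*Step 3: contradiction.* The set $K_0\cup\{\theta_t\}$ belongs to $\mathcal O$, so it has a maximizer with $k$ atoms. One of them is $\theta_t$. Otherwise its gradient function would be $D$, and $D(\theta_t)>1$ would contradict optimality.

Along a subsequence, the other atoms form a fixed set $I$, and the maximizers converge to a maximizer over $K_0\cup\{\theta'\}$ supported in $I\cup\{\theta'\}$. Its fitted vector is $v$, because $D\le1$ on $K_0\cup\{\theta'\}$. Since $A(\theta')\notin V_I$, it gives no mass to $\theta'$. Thus $N_{K_0}\le k-1$, a contradiction.

This proves density. There are countably many rational pairs $(x,w)$, so Baire's theorem gives the last assertion. ∎

## Appendix B. Proof of the topological obstruction

### B.1 Proof of Proposition 1

*A Borsuk–Ulam theorem.* Let $q<m$. Suppose that continuous functions $F_1,\dots,F_q:\mathbb S^{2m-1}\to\mathbb C$ satisfy $F_s(\omega y)=\omega^{\ell_s}F_s(y)$ for $|\omega|=1$, with positive integers $\ell_s$. Then they have a common zero.

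To see this, take a prime $p>\max_s\ell_s$. Without a common zero, $F/\|F\|$ would be an equivariant map $\mathbb S^{2m-1}\to\mathbb S^{2q-1}$ for free actions of $\mathbb Z/p$. By Dold (1983), no such map to a sphere of smaller dimension exists.

*Moments of sparse maximizers.* Orthogonal projection onto $\mathbb C$ maps $K$ into itself. It moves every point outside $\mathbb C$ strictly closer to all the observations. Hence all maximizers for $x(y)$ are supported in $\mathbb C$.

The set $Z_j=\{y:N(x(y),w^j)\le k\}$ is closed and rotation invariant. For $y\in Z_j$, condition (a) and uniqueness of the fitted vector show that exactly one maximizer $G_j(y)$ has at most $k$ atoms. By Lemma 1 and compactness, $G_j$ is weakly continuous on $Z_j$. By uniqueness, $G_j(\omega y)$ is the rotation of $G_j(y)$ by $\omega$. The functions
$$
\mu_{j\ell}(y)=\int\theta^\ell\,dG_j(y)(\theta),\qquad1\le\ell\le k,
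$$
are therefore continuous on $Z_j$ and satisfy $\mu_{j\ell}(\omega y)=\omega^\ell\mu_{j\ell}(y)$.

Extend each $\mu_{j\ell}$ continuously to the sphere by Tietze's theorem. Replace the extension by the average of $\omega^{-\ell}\mu_{j\ell}(\omega y)$ over $|\omega|=1$. This preserves its values on $Z_j$ and makes it equivariant everywhere. Since $Mk<m$, the $Mk$ functions have a common zero $y$.

*The zero lies in no $Z_j$.* Suppose that $y\in Z_j$. Then $G_j(y)$ has at most $k$ atoms, and its complex moments of orders $1,\dots,k$ vanish. The vectors $(\theta,\dots,\theta^k)$ of at most $k$ distinct nonzero points are linearly independent, by the Vandermonde determinant. So $G_j(y)=\delta_0$.

In real coordinates, the gradient function of $\delta_0$ is $\sum_i\pi_i\exp(x_i^\top\theta-\|\theta\|^2/2)$. Optimality requires it to have a local maximum at $0$. But its Laplacian in the plane at $0$ equals $\sum_i\pi_i|x_i|^2-2$, which is positive by (b). Hence $y\notin Z_j$ for every $j$. ∎

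### B.2 Proof of Proposition 2

*Condition (a).* We adapt the dimension count in Jiang (2026, Proposition 3), with $y$ as an additional parameter. Let $\xi$ consist of a point $y\in\mathbb S^{2m-1}$, distinct points $\theta_1,\dots,\theta_{2k}\in\mathbb C$, and a unit vector $b\in\mathbb R^{2k}$. These parameters form an analytic manifold of dimension
$$
p=(2m-1)+4k+(2k-1)=(2M+6)k<n.
$$
For $a\in\mathbb C^m$, put $g(\xi,a)=\sum_sb_s\phi(\sigma(a^\top y)-\theta_s)$. This function is real analytic. For fixed $\xi$ it is not identically zero, because $\sigma(a^\top y)$ ranges over an open disc and distinct Gaussian translates are linearly independent there. Condition (a) fails exactly when some $\xi$ has $g(\xi,a_i)=0$ for all $i$.

At such a point, for each $i$ some partial derivative $h_i$ of $g$ in $a$, possibly of order zero, satisfies $h_i(\xi,a_i)=0$ and $\nabla_ah_i(\xi,a_i)\ne0$. There are countably many choices of $(h_1,\dots,h_n)$. For each choice these conditions define a manifold of dimension $p+2mn-n<2mn$, since the $i$th equation has nonzero gradient in its own block of variables. The projection of such a manifold to $(\mathbb C^m)^n$ is a null set.

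*Condition (b).* Let $\kappa(a)$ be the minimum over $y$ of the $\lceil n/2\rceil$-th largest of the numbers $|a_i^\top y|$. This function is continuous and positively homogeneous. Since $2/\lambda<16$, condition (b) says that $\kappa(a)$ exceeds a finite threshold.

If any $m$ of the $a_i$ are linearly independent, then at most $m-1<n/2$ of the numbers $a_i^\top y$ vanish at any $y$. Compactness gives $\kappa(a)>0$, and a large multiple of $a$ satisfies (b). ∎

## Appendix C. Proofs for the planar problem

### C.1 Proof of Proposition 3

*A large Taylor coefficient.* Put $F(x)=\sum_lb_l^\top(x-z_l)e^{x^\top z_l}$, with $\max_l\|b_l\|=1$. For every polynomial $Q$,
$$
Q(\partial)F(0)=\sum_lb_l^\top\{\nabla Q(z_l)-z_lQ(z_l)\}.
$$
Fix $l$ and a coordinate $e\in\{1,2\}$ with $|b_{l,e}|\ge1/\sqrt2$. For $s\ne l$, let $\lambda_s$ be an affine function with $\lambda_s(z_s)=0$, $\lambda_s(z_l)=1$ and coefficients $O(L^2)$. The choice $Q(z)=(z-z_l)_e\prod_{s\ne l}\lambda_s(z)^2$ gives $Q(\partial)F(0)=b_{l,e}$.

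This $Q$ has degree less than $2L$, and the moduli of its coefficients sum to at most $(CL^2)^{2L}$. So some Taylor coefficient of $F$ of degree less than $2L$ has modulus at least $L^{-C_1L}$. After multiplying all $b_l$ by one unit scalar, we may assume that this coefficient is real.

*A large set.* Let $F_J$ be the Taylor polynomial of degree $J=\kappa L$, for an integer constant $\kappa\ge2$. Cauchy's estimate gives $|F-F_J|\le L(C/J)^J$ on $B(0,4)$.

The coefficients of a real polynomial of degree $J$ are at most $C^J$ times its supremum on the unit disc. By the Remez inequality of Brudnyi and Ganzburg (1973), that supremum is at most $C^J$ times the supremum on any subset of half the area. Hence
$$
|\operatorname{Re}F_J|\ge2\tau_L:=C^{-J}L^{-C_1L}\tag{5}
$$
on at least half of the unit disc. Choose $\kappa$ so large that $L(C/J)^J\le\tau_L$ for all $L\ge2$. Then choose $C_*$ so that $\tau_L\ge L^{-C_*L}$. Inequality (2) holds as soon as one observation satisfies (5).

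*Uniformity.* In case (ii), the law of $\sigma(a_i^\top y)$ does not depend on $y$, and its density is bounded below on the unit disc. So each set
$$
\{a\in\mathbb C^m:|\operatorname{Re}F_J(\sigma(a^\top y))|\ge2\tau_L\}
$$
has probability at least an absolute constant. These sets are indexed by the $2m+8L$ real parameters $(y,z,b)$.

Put $\rho=(1+|a^\top y|^2)^{1/2}$. After multiplication by $\rho^J$, membership is decided by the signs of two expressions $U+V\rho$, where $U$ and $V$ are polynomials of degree $O(L)$ in the parameters. Each such sign is determined by the signs of $U$, $V$ and $U^2-V^2\rho^2$.

By Warren (1968), $s\ge p$ polynomials of degree $\Delta$ in $p$ variables have at most $(C\Delta s/p)^p$ sign patterns. Thus $\Pi(2n)\le n^{C(m+L)}$. For small $c$, inequality (4) shows that every one of these sets contains some $a_i$, outside an event of probability $e^{-c'n}$. A union bound over $L$ proves regularity. Case (i) is the same argument without $y$ and $\sigma$.

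*Condition (b).* With $\lambda=1/5$, this asks that $|a_i^\top y|^2>5/3$ for at least half of the indices. Each such event has probability $e^{-1/6}>3/4$, and the class indexed by $y$ has $\Pi(2n)\le n^{Cm}$. Apply (4) with $\varepsilon=1/4$. ∎

### C.2 Proof of Lemma 2

All maximizers are supported in $B(0,4)$, so their fitted values lie between two positive constants. Hence $D_{x,w}$ belongs to the class $\mathcal D$ of functions $\phi*\mu$, where $\mu$ is a positive measure on $B(0,4)$ whose mass lies in a fixed compact subinterval of $(0,\infty)$. This is a compact class of entire functions on $\mathbb C^2$. Since the problem is unconstrained, every support point is a critical point of $D_{x,w}$.

*Charts.* Let $D\in\mathcal D$ and $\theta\in B(0,4)$. The function $\partial_1D(\cdot,\theta_2)$ is not identically zero, since $D$ is positive on $\mathbb R^2$ and vanishes at infinity. So there are $\rho_1,\rho_2\in(0,1]$ such that, in the coordinates $z=\theta+(\rho_1s,\rho_2t)$,
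$$
|\partial_1D|\ge c\quad\text{for }|s|=1,\ |t|\le1.\tag{6}
$$
With a smaller $c$, this persists on a neighborhood of $D$. Call $\{|s|,|t|\le1/10\}$ the core of the chart.

By compactness of $\mathcal D\times B(0,4)$, there are one finite family of charts and one constant $c$ with the following property. For every $D\in\mathcal D$, the cores of the charts satisfying (6) cover $B(0,4)$.

In such a chart, the argument principle shows that $\partial_1D$ has a constant number $p\le C$ of zeros $s_1(t),\dots,s_p(t)$ in $|s|<1$. By (6) and the uniform bounds on derivatives, they satisfy $|s_a(t)|\le1-c'$. The polynomial $P(s,t)=\prod_a(s-s_a(t))$ has bounded holomorphic coefficients, and $|P|$ is bounded below on $|s|=1$.

*Part (i).* Let $h=\phi(\xi-\cdot)$ with $\xi\in B(0,4)$, written in chart coordinates. Where $P=0$, Cauchy's formula gives
$$
h(s,t)=\frac1{2\pi\mathrm i}\oint_{|u|=1}\frac{h(u,t)}{P(u,t)}\,\frac{P(u,t)-P(s,t)}{u-s}\,du.
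$$
The right side is a polynomial in $s$ of degree less than $p$, whose coefficients are uniformly bounded and holomorphic on $|t|<1$. Truncate their Taylor series. On the zeros of $\partial_1D$ in the core, $h$ is then within $C10^{-J}$ of a linear combination of the monomials $s^at^b$ with $a<p$ and $b<J$.

Split a maximizer $G$ among the cores. By Carathéodory's theorem, each piece can be replaced by a positive measure on at most $pJ$ points of its support that has the same integrals of these monomials. With $J\asymp\log(1/\varepsilon)$, we obtain a probability measure $G'$ with $O(\log(1/\varepsilon))$ atoms and $|\log f_G-\log f_{G'}|\le\varepsilon/2$ on $B(0,4)$.

Rounding locations and masses shows that the probability measures on $B(0,4)$ with at most $q$ atoms have an $\varepsilon$-net, for the distance $\sup_{B(0,4)}|\log f_G-\log f_{G'}|$, of size at most
$$
(Cq/\varepsilon)^{3q}.\tag{7}
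$$
Using (7) with $\varepsilon/2$ proves (i).

*Part (ii).* If $D$ has more than $k$ critical points in $B(0,4)$, then some chart satisfying (6) has at least $ck$ of them in its core. They have at least $ck/p$ distinct $t$-coordinates. The function
$$
R(t)=\prod_{a=1}^p\partial_2D(s_a(t),t)
$$
is holomorphic on $|t|<1$, because it is symmetric in the roots. It is bounded by a constant and vanishes at those coordinates.

A Blaschke factor with its zero in $|t|\le1/10$ has modulus at most $2/3$ on $|t|\le1/2$. Hence $|R|\le C(2/3)^{ck/p}$ on that disc. For $k\ge C$ and each $|t|\le1/2$, some root therefore satisfies $\|\nabla D(s_a(t),t)\|\le e^{-c_1k}$.

Take $t_l=\mathrm i(L+l)/(4L)$ for $l\le L$, and let $\mathcal T_L$ contain the tuple $(\theta_2+\rho_2t_l)_{l\le L}$ of each chart. These numbers and their conjugates are $\rho_2/(4L)$-separated, which suffices for $L\ge C$. All points of a chart have norm at most $4+\sqrt2<5.5$. ∎

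### C.3 Proof of Lemma 3

Let $\Psi(w)$ be the maximum in (1). By Jiang (2026, Lemma 3), $\Psi$ is convex and $\nabla\Psi=\log v(x,\cdot)$ is locally Lipschitz. By Lemma 1 of that paper, for almost every $w$ the matrix
$$
\operatorname{diag}(w)^{1/2}\,\nabla^2\Psi(w)\operatorname{diag}(w)^{1/2}
$$
dominates an orthogonal projection of rank at least $N(x,w)-1$. So at almost every $w\in\mathcal W$ with $N(x,w)>q$, the Hessian has $q$ eigenvalues that are at least $1/2$.

Let $g$ be the center of one of the balls in Lemma 2(i). Let $E$ be the set of $w\in\mathcal W$ with $N(x,w)>q$ and $\|\nabla\Psi(w)-g\|_\infty\le\varepsilon$. Consider
$$
\Phi(w)=w+\frac{\nabla\Psi(w)-g}{n^2\varepsilon}.
$$
This map is injective because $\nabla\Psi$ is monotone. Its Jacobian determinant is at least $(2n^2\varepsilon)^{-q}$ almost everywhere on $E$.

On $E$, the map moves each coordinate by at most $n^{-2}$. The logarithm of the $\mathrm{Gamma}(\alpha,\alpha)$ density is $4\alpha$-Lipschitz on $[1/4,3]$, so the joint density changes by a factor of at most $e^4$. The area formula gives $\mathbb P\{W\in E\}\le e^4(2n^2\varepsilon)^q$. Summing over the balls,
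$$
\mathbb P\{W\in\mathcal W,\ N(x,W)>q\}\le e^4\exp\{C\log^2(1/\varepsilon)\}\,(2n^2\varepsilon)^q.
$$
Take $\log(1/\varepsilon)=q/(2C)$. The right side becomes $\exp\{4+q\log(2n^2)-q^2/(4C)\}$, which proves the lemma. ∎

### C.4 Proof of Proposition 4

Put $L=\lfloor c_2k/\log k\rfloor$ and $q=\lfloor L/3\rfloor$, where the small constant $c_2$ is chosen below. If the constant in the lower bound on $k$ is large enough, Lemma 3 applies to $q$. Place in $\mathcal B_x$ all $w\in\mathcal W$ with $N(x,w)>q$. These have probability at most $e^{-cL^2}$.

Now let $w\in\mathcal W$ be such that $(x,w)$ has a maximizer $G$ with at most $q$ atoms. Suppose that some $x'$ within $\eta^2$ of $x$ has a maximizer $G'$ with more than $k$ support points.

*Transfer from $x'$ to $x$.* For mixing distributions on $B(0,4)$, the log density is $8$-Lipschitz on that disc. So $G'$ is within $16\eta^2$ of optimal for the normalized objective $\sum_i\pi_i\log f(x_i)$. Strong concavity in the fitted vector gives
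$$
\sum_i\pi_i\{f_{G'}(x_i)-f_G(x_i)\}^2\le C\eta^2.
$$
By Cauchy–Schwarz, $\|\nabla D_{x',w}-\nabla D_{x,w}\|\le C\eta$ on $\{z\in\mathbb C^2:\|z\|\le6\}$. Lemma 2(ii), applied to $x'$, now gives points $z_1,\dots,z_L$ with
$$
\Big\|\sum_iw_i\,\frac{(x_i-z_l)\,\phi(x_i-z_l)}{f_G(x_i)}\Big\|\le Cn\eta\qquad(l\le L).\tag{8}
$$

*Discretization.* Replace $G$ by a member of the net (7) with $\varepsilon=\eta$. Round the first coordinate of each $z_l$ to a grid of mesh $\eta$ in $\mathbb C$. Then $\|z_l\|\le6$, and (8) persists with a larger constant. The second coordinates form an element of $\mathcal T_L$. Hence the number of rounded configurations is at most
$$
C(Cq/\eta)^{3q}(C/\eta)^{2L}\le n^{CL}\eta^{-3L}.
$$
Add to $\mathcal B_x$ every $w\in\mathcal W$ that satisfies (8) for some rounded configuration. This set has the required deterministic property. It remains to bound its probability.

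*Small-ball probability.* For a fixed configuration, the sums in (8) define a real-linear map $\Gamma:\mathbb R^n\to\mathbb C^{2L}\cong\mathbb R^{4L}$. Its transpose sends $(b_l)_{l\le L}$ to the vector with coordinates
$$
\frac{\phi(x_i)}{f_G(x_i)}\operatorname{Re}\sum_le^{-z_l^\top z_l/2}\,\bar b_l^\top(x_i-z_l)\,e^{x_i^\top z_l}.
$$
The real part is a sum of the form (2) over the $2L$ points $z_l,\bar z_l$, which are $(2L)^{-2}$-separated. The factors $\phi(x_i)/f_G(x_i)$ and $|e^{-z_l^\top z_l/2}|$ are bounded below. Since $2L\le n/(\log n)^2$, regularity shows that all $4L$ singular values of $\Gamma$ are at least $L^{-C_2L}$. Here $C_2$ does not depend on $c_2$.

By the Cauchy–Binet formula, some $4L\times4L$ minor of $\Gamma$ has modulus at least $n^{-2L}L^{-4C_2L^2}$. Condition on the weights outside this minor. Each remaining weight has density at most $n$, so (8) has probability at most
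$$
(Cn^2\eta)^{4L}\,n^{2L}L^{4C_2L^2}.
$$
The union over all configurations has probability at most $(\eta\,n^CL^{4C_2L})^L$.

Choose $c_2$ so that $4C_2L\log L\le c_1k/4$. For large $n$ we also have $C\log n\le c_1k/4$. The bound is then at most $\eta^{L/2}\le e^{-L^2}$. Together with the first part of $\mathcal B_x$, this proves the proposition. ∎

## Appendix D. Proof of the pattern count

We use two bounds on Betti numbers. Write $b(Y)$ for the sum of the Betti numbers of $Y$.

- Let a compact subset of $\mathbb R^h$ be defined by one equation and one weak inequality. Suppose that both are polynomials of bounded degree in the coordinates and in $r$ exponentials of quadratic polynomials. Then its total Betti number is at most $2^{r^2/2}(Ch)^{h+r}$ (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Section 3).
- Let $Y$ be a finite disjoint union of such sets, and let $Z$ be its image under a coordinate projection. Then $b_i(Z)\le\sum_{p=1}^{i+1}b(Y^{[p]})$, where $Y^{[p]}$ is the $p$-fold fiber product of $Y$ over $Z$ (Gabrielov, Vorobjov and Zell, 2004).

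*Proof of Proposition 5.* Let $\Psi_k(x,w)$ be the maximum in (1) over measures with at most $k$ atoms. Then $N(x,w)\le k$ if and only if $\Psi_{k+1}=\Psi_k$. Indeed, equality implies that a best measure with at most $k$ atoms cannot be improved by mixing in any $\delta_\theta$, and this is the optimality condition. So we must count the positivity patterns of the continuous nonnegative functions
$$
g_j(x)=\Psi_{k+1}(x,w^j)-\Psi_k(x,w^j).
$$

*A smooth parametrization.* Write each atom as $S$ times the first $d$ coordinates of a unit vector in $\mathbb R^{d+1}$. Write the masses as the squared coordinates of a unit vector. A pair $(G',G)$ of measures with at most $k+1$ and $k$ atoms is then parametrized by a point $\xi$ in a product of spheres. Put
$$
H_j(x,\xi)=\sum_iw_i^j\{\log f_{G'}(x_i)-\log f_G(x_i)\}.
$$
Maximizing each of the two log-likelihoods shows that $g_j(x)$ is a critical value of $H_j(x,\cdot)$.

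*Separating the patterns.* Choose one witness dataset for each pattern, and a closed ball $\mathbb B\subset\mathbb R^{nd}$ whose interior contains all of them. Choose $\delta>0$ smaller than every positive value of a $g_j$ at a witness. By Sard's theorem, we may also require that $\delta$ is not a critical value of $H_j(x,\cdot)$ for any $j$ and any witness $x$.

Let $Y_0=\partial\mathbb B$. For $j\ge1$, let $Y_j$ be the compact set of pairs $(x,\xi)$ with $x\in\mathbb B$ such that $\xi$ is a critical point of $H_j(x,\cdot)$ with value $\delta$. Let $Z$ be the union of the projections of $Y_0,\dots,Y_M$ to $\mathbb R^{nd}$.

The set $Z$ contains $\partial\mathbb B$ and every set $\{g_j=\delta\}\cap\mathbb B$, and it contains no witness. So the witnesses lie in different bounded components of its complement. By Alexander duality, their number is at most $b_{nd-1}(Z)$.

*Counting.* For $p\le nd$, the $p$-fold fiber product of the disjoint union of the $Y_j$ is a disjoint union of $(M+1)^p$ sets. In each factor, introduce variables $u_i$ and $u_i'$ determined by $e^{-u_i}f_G(x_i)=1$ and $e^{-u_i'}f_{G'}(x_i)=1$. This does not change the homeomorphism type.

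The sphere constraints, the criticality conditions and the equation $\sum_iw_i^j(u_i'-u_i)=\delta$ are now polynomials of bounded degree in $h=O(n^2)$ variables and $r=O(n^2k)$ exponentials of polynomials of degree at most two. Summing their squares leaves one equation, together with the inequality $x\in\mathbb B$. Each set therefore has total Betti number at most $\exp(Cn^4k^2)$. The fiber-product bound gives
$$
b_{nd-1}(Z)\le nd\,(M+1)^{nd}\exp(Cn^4k^2),
$$
and the factor $nd$ is absorbed by enlarging $C$. ∎
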